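# A Short Proof of the Error Formula for Log-Euclidean Multi-Fidelity Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maurais, Alsup, Peherstorfer and Marzouk introduced a log-Euclidean multi-fidelity covariance estimator and gave a formula for its mean-squared error. The remainder is $\mathcal O(h^2)$ when all covariances lie within order $h$ of the identity. We derive the formula from one application of Jensen's inequality. A second short argument gives the remainder $\mathcal O(h/n_0)$, where $n_0$ is the number of high-fidelity samples. This order is sharp and makes the formula accurate in relative terms. Both proofs use an integrability condition that the original statement omits. The condition is equivalent to finiteness of the mean-squared error for large samples, so the proofs cover every case in which the formula is true.

## 1. Introduction

Estimating a covariance matrix is costly when every sample requires a large simulation. Multi-fidelity methods lower the cost by using cheap, correlated surrogates as control variates (Peherstorfer et al., 2016). Control variates involve subtraction, which can make a covariance estimate indefinite. The log-Euclidean multi-fidelity (LEMF) estimator of Maurais et al. (2023a) avoids this by subtracting matrix logarithms, in the geometry of Arsigny et al. (2006).

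**The error formula** The main theorem of Maurais et al. (2023a) is their Proposition 3.2, on which their sample allocation rests. It states that the mean-squared error (MSE) of the LEMF estimator equals the Euclidean multi-fidelity variance up to $\mathcal O(h^2)$. Later work treats regression on the manifold of positive definite matrices (Maurais et al., 2023b) and linear estimators of vector-valued means (Dai et al., 2026). We know of no proof of the formula other than the original.

**Nearly singular samples** The original proof expands all $2L+2$ logarithms at the identity and bounds the remainder series in turn. Those bounds hold once the sample sizes pass a *random* threshold, so they cannot be integrated at fixed sample sizes. The omitted event matters, because nearly singular sample covariances can make the MSE infinite (Section 4.2).

**Approach: averages of smaller samples** A sample covariance matrix is an average of sample covariance matrices of a smaller size. Convexity therefore carries integrability of the logarithm from one sample size to all larger ones. The tools are classical: Jensen's inequality over subsamples (Hoeffding, 1963), the near/far split of the delta method for moments (Cramér, 1946; Oehlert, 1992), and uniform integrability (Billingsley, 1999).

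**Summary of contributions**

**(a)** We prove the formula as originally stated, with no series expansion and no variance calculation (Appendix A).

**(b)** Independently, we prove it with the sharp remainder $\mathcal O(h/n_0)$, using one estimate at a single fidelity level (Appendix B).

**(c)** We show that our integrability condition is necessary (Appendix C).

## 2. Multi-Fidelity Estimation in Euclidean Geometry

Let $y^{(0)},\dots,y^{(L)}$ be jointly distributed random vectors in $\mathbb R^d$ with finite fourth moments. As in the analysis of Maurais et al. (2023a), their means are known and equal to zero. Write $\Sigma^{(\ell)}$ for their covariances. The target is $\Sigma=\Sigma^{(0)}$. From i.i.d. copies of the whole tuple, form
$$
\hat\Sigma^{(\ell)}_n=\frac1n\sum_{i=1}^n y_i^{(\ell)}(y_i^{(\ell)})^\top .
$$
For random matrices we use the inner product $\langle A,B\rangle=\mathbb E\operatorname{Tr}(A^\top B)$ and its norm $\|A\|_{L^2}=(\mathbb E\|A\|_F^2)^{1/2}$. With $X^{(\ell)}=y^{(\ell)}(y^{(\ell)})^\top-\Sigma^{(\ell)}$, the generalized standard deviations and correlations are
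$$
\sigma_\ell=\|X^{(\ell)}\|_{L^2}>0,\qquad \rho_\ell=\frac{\langle X^{(0)},X^{(\ell)}\rangle}{\sigma_0\sigma_\ell}.
$$

Throughout, the sample sizes $\boldsymbol n$ satisfy $n_0\le\dots\le n_L$. For weights $\alpha\in\mathbb R^L$, the Euclidean multi-fidelity estimator is
$$
\hat\Sigma^{\rm EMF}_{\boldsymbol n}=\hat\Sigma^{(0)}_{n_0}+\sum_{\ell=1}^L\alpha_\ell\big(\hat\Sigma^{(\ell)}_{n_\ell}-\hat\Sigma^{(\ell)}_{n_{\ell-1}}\big).
$$
Its MSE in the Frobenius norm, derived in Appendix B, is
$$
V_{\boldsymbol n}=\frac{\sigma_0^2}{n_0}+\sum_{\ell=1}^L\Big(\frac1{n_{\ell-1}}-\frac1{n_\ell}\Big)\big(\alpha_\ell^2\sigma_\ell^2-2\alpha_\ell\rho_\ell\sigma_\ell\sigma_0\big).\tag{1}
$$

## 3. The Log-Euclidean Multi-Fidelity Estimator

### 3.1 Definition and Integrability

The LEMF estimator is defined by
$$
\operatorname{Log}\hat\Sigma^{\rm LEMF}_{\boldsymbol n}=\operatorname{Log}\hat\Sigma^{(0)}_{n_0}+\sum_{\ell=1}^L\alpha_\ell\big(\operatorname{Log}\hat\Sigma^{(\ell)}_{n_\ell}-\operatorname{Log}\hat\Sigma^{(\ell)}_{n_{\ell-1}}\big),\tag{2}
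$$
and its MSE in the log-Euclidean metric is
$$
M_{\boldsymbol n}=\mathbb E\big\|\operatorname{Log}\hat\Sigma^{\rm LEMF}_{\boldsymbol n}-\operatorname{Log}\Sigma\big\|_F^2 .
$$
Call level $\ell$ *active* if $\ell=0$ or $\alpha_\ell\ne0$. Inactive levels are omitted from (2). We use the following condition.

**(I)** There is a sample size $m$ such that, at every active level, $\hat\Sigma_m^{(\ell)}$ is almost surely positive definite and $\operatorname{Log}\hat\Sigma_m^{(\ell)}\in L^2$.

Any formula for $M_{\boldsymbol n}$ with a finite remainder presupposes (I):

**Proposition 3.1.** *If the LEMF estimator exists almost surely and $M_{\boldsymbol n}<\infty$ for all sufficiently large $\boldsymbol n$, then (I) holds.*

### 3.2 The MSE Formula

Part (a) below is Proposition 3.2 of Maurais et al. (2023a), with its finiteness assumption made explicit. Part (b) strengthens it.

**Proposition 3.2.** *Let $0<h<1$. Suppose that $\|\Sigma-I\|_F<h/4$ and $\|\Sigma^{(\ell)}-\Sigma\|_F<h/4$ for $\ell=1,\dots,L$. Fix $\alpha\in\mathbb R^L$ and assume (I). Then there is an $N$ such that, whenever $N\le n_0\le\dots\le n_L$, the LEMF estimator exists almost surely and*

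**(a)** $\;|M_{\boldsymbol n}-V_{\boldsymbol n}|\le h^2$;

**(b)** $\;|M_{\boldsymbol n}-V_{\boldsymbol n}|\le 24K^2\,h/n_0$, *where* $K=\sigma_0+2\sum_{\ell=1}^L|\alpha_\ell|\sigma_\ell$.

### 3.3 Sample Allocation

The allocation results of Maurais et al. (2023a, Proposition 3.4 and Corollary 3.5) follow by minimizing (1). Suppose that $1=\rho_0>|\rho_1|>\dots>|\rho_L|>\rho_{L+1}=0$, any uncorrelated surrogate having been discarded. Put $q_\ell=\rho_\ell^2-\rho_{\ell+1}^2$, and let $c_\ell>0$ be the cost of a sample at level $\ell$.

**Corollary 3.3.** *The weights $\alpha_\ell^\star=\rho_\ell\sigma_0/\sigma_\ell$ minimize (1). With these weights, the minimizer of (1) over positive real $n_\ell$ with $\sum_\ell c_\ell n_\ell\le B$, and the minimum, are*
$$
n_\ell^\star=\frac{B\sqrt{q_\ell/c_\ell}}{\sum_{i=0}^L\sqrt{c_iq_i}},\qquad V_{\boldsymbol n^\star}=\frac{\sigma_0^2}{B}\Big(\sum_{\ell=0}^L\sqrt{c_\ell q_\ell}\Big)^2 .
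$$
*This is below the single-fidelity value $\sigma_0^2c_0/B$ exactly when $\sum_\ell\sqrt{c_\ell q_\ell/c_0}<1$.*

The sizes $n_\ell^\star$ have the required ordering when $q_\ell/c_\ell$ is nondecreasing, as in the cost condition of Peherstorfer et al. (2016).

### 3.4 Discussion

**Interpretation** The remainder in (a) does not shrink with $\boldsymbol n$, whereas $V_{\boldsymbol n}\to0$. Mean-square consistency is therefore enough for (a), which is why its proof is so short. Part (b) shows that (1) is the leading term of the MSE. In the setting of Section 3.3, Appendix D gives $V_{\boldsymbol n}\ge\sigma_0^2(1-\rho_1^2)/n_0$, so for $n_0\ge N$,
$$
\Big|\frac{M_{\boldsymbol n}}{V_{\boldsymbol n}}-1\Big|\le\frac{24K^2}{\sigma_0^2(1-\rho_1^2)}\,h .
$$

## 4. Examples

### 4.1 Gaussian Samples

**Integrability** Nondegenerate Gaussian vectors satisfy (I) with $m=d$. For their sample covariance $S$, the determinant is a constant times a product of chi-squared variables, so $\log\det S\in L^2$. Summing $|\log x|\le 2x-\log x$ over the eigenvalues gives $\|\operatorname{Log}S\|_F\le2\operatorname{Tr}S-\log\det S$.

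**Sharpness** Take $d=1$, $L=0$ and $y^{(0)}\sim N(0,s)$, so that $K^2=n_0V_{\boldsymbol n}=2s^2$. Here $M_{\boldsymbol n}$ does not depend on $s$. Part (b), applied at $s=1$ with arbitrarily small $h$, gives $n_0M_{\boldsymbol n}\to2$. For $s=1+h/5$ it follows that
$$
n_0|M_{\boldsymbol n}-V_{\boldsymbol n}|\to2(s^2-1)\ge K^2h/4 .
$$
Thus (b) is optimal up to its numerical constant.

### 4.2 A Bounded Variable with Infinite MSE

Let $d=1$ and $y^{(0)}=c\,\varepsilon\exp(-e^{1/U})$. Here $U$ is uniform on $(0,1)$, $\varepsilon$ is an independent random sign, and $c>0$ is chosen so that $\Sigma=1$. This variable is bounded and has a density. If $T=\max_{i\le n}U_i$, then
$$
-\log\hat\Sigma_n^{(0)}\ge2e^{1/T}-2\log c,\qquad \mathbb E\,e^{1/T}=\int_0^1e^{1/u}\,nu^{n-1}\,du=\infty .
$$
Hence $M_{(n,\dots,n)}=\infty$ for every $n$. So (I) does not follow from the other hypotheses, and the formula is false without it.

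## 5. Conclusions

Under its original hypotheses, the LEMF error formula holds exactly when each active level has a square-integrable logarithm at one sample size. Convexity extends this property to all larger samples, which proves the formula. Comparing each sample covariance with its own mean then gives the sharp remainder $\mathcal O(h/n_0)$. The threshold $N$ depends on the distributions and on $h$ and $\alpha$; we have not quantified it.

## A. Proof of Proposition 3.2(a)

For positive definite $A$, put
$$
\Phi(A)=\operatorname{Tr}A+d\,\max\{0,-\log\lambda_{\min}(A)\}^2 .
$$
This function is convex, because $\lambda_{\min}$ is concave and $x\mapsto\max\{0,-\log x\}^2$ is convex and nonincreasing. Also $\|\operatorname{Log}A\|_F^2\le\Phi(A)$, because $\log^2x\le x$ for $x\ge1$.

Fix an active level $\ell$ and let $n\ge m$. Then $\hat\Sigma_n^{(\ell)}$ is the average of the sample covariances $S_J$ of the $m$-element subsets $J\subseteq\{1,\dots,n\}$. So it is almost surely positive definite, and Jensen's inequality gives
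$$
\|\operatorname{Log}\hat\Sigma_n^{(\ell)}\|_F^2\le\binom nm^{-1}\sum_J\Phi(S_J).
$$
The variables $\Phi(S_J)$ share one distribution, which is integrable by (I). Their averages are therefore uniformly integrable, and so are the left sides.

The strong law gives $\operatorname{Log}\hat\Sigma_n^{(\ell)}\to\operatorname{Log}\Sigma^{(\ell)}$ almost surely, and uniform integrability upgrades this to convergence in $L^2$. By (2) and the triangle inequality, $M_{\boldsymbol n}\to0$ as $n_0\to\infty$, uniformly in $n_1,\dots,n_L$. By (1), the same is true of $V_{\boldsymbol n}$. Their difference is thus at most $h^2$ for large $n_0$. ∎

## B. Proof of Proposition 3.2(b)

This appendix does not use Appendix A. We need one standard fact. Let $\bar\xi_k$ be the mean of $k$ i.i.d. centered, square-integrable random vectors. If $k=k(n)\to\infty$ and $\mathbb P(F_n)\to0$, then
$$
\|\bar\xi_k\mathbf 1_{F_n}\|_{L^2}=o(k^{-1/2}).\tag{3}
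$$
Indeed, by the central limit theorem $W_k=k|\bar\xi_k|^2$ converges in law to a variable $W$ with $\mathbb EW=\mathbb EW_k$. For $t>0$,
$$
\mathbb E[W_k\mathbf 1_{F_n}]\le t\,\mathbb P(F_n)+\mathbb EW-\mathbb E\min(W_k,t).
$$
Letting $n\to\infty$ and then $t\to\infty$ proves (3).

**Lemma B.1.** *At each active level, the remainder*
$$
R_n^{(\ell)}=\operatorname{Log}\hat\Sigma_n^{(\ell)}-\operatorname{Log}\Sigma^{(\ell)}-\big(\hat\Sigma_n^{(\ell)}-\Sigma^{(\ell)}\big)
$$
*satisfies $\|R_n^{(\ell)}\|_{L^2}\le4h\sigma_\ell/\sqrt n$ for all large $n$.*

*Proof.* Let $\delta=\|\hat\Sigma_n^{(\ell)}-\Sigma^{(\ell)}\|_F$ and $F_n=\{\delta>h/4\}$. Then $\|\delta\|_{L^2}=\sigma_\ell/\sqrt n$, so $\mathbb P(F_n)\to0$.

Outside $F_n$, the matrices $P=\hat\Sigma_n^{(\ell)}-I$ and $Q=\Sigma^{(\ell)}-I$ have Frobenius norm at most $r=3h/4$. Telescoping gives $\|P^j-Q^j\|_F\le jr^{j-1}\delta$. The power series of the logarithm then yields
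$$
\|R_n^{(\ell)}\|_F\le\sum_{j\ge2}\frac{\|P^j-Q^j\|_F}{j}\le\frac{r\delta}{1-r}\le3h\delta .
$$

To handle $F_n$, let $n\ge m$ and take $k=\lfloor n/m\rfloor$ disjoint blocks of $m$ samples, so that $km\ge n/2$. Let $e^{Z_j}$ be the least eigenvalue of the sample covariance of block $j$. The $Z_j$ are i.i.d. and, by (I), square-integrable. Write $\bar Z_k$ for their average. By the arithmetic–geometric mean inequality, every eigenvalue $x$ of $\hat\Sigma_n^{(\ell)}$ satisfies
$$
\tfrac12e^{\bar Z_k}\le\frac mn\sum_{j=1}^ke^{Z_j}\le x\le2+\delta .
$$
Hence $\|R_n^{(\ell)}\|_F\le C(1+\delta+|\bar Z_k-\mathbb EZ_1|)$, with $C$ independent of $n$. On $F_n$ we have $1<4\delta/h$, so the two cases combine to give
$$
\|R_n^{(\ell)}\|_F\le3h\delta+C'\big(\delta+|\bar Z_k-\mathbb EZ_1|\big)\mathbf 1_{F_n},
$$
with $C'$ independent of $n$. The first term has $L^2$ norm $3h\sigma_\ell/\sqrt n$. The second has $L^2$ norm $o(n^{-1/2})$, by (3) applied to each of its two centered means. ∎

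**The linear part** Let $E=\hat\Sigma^{\rm EMF}_{\boldsymbol n}-\Sigma$. We compute its norm as in Peherstorfer et al. (2016). Independence of the samples gives
$$
\big\langle\hat\Sigma_a^{(j)}-\Sigma^{(j)},\ \hat\Sigma_b^{(\ell)}-\Sigma^{(\ell)}\big\rangle=\frac{\langle X^{(j)},X^{(\ell)}\rangle}{\max(a,b)} .
$$
Put $D_\ell=\hat\Sigma^{(\ell)}_{n_\ell}-\hat\Sigma^{(\ell)}_{n_{\ell-1}}$ and $t_\ell=1/n_{\ell-1}-1/n_\ell$. Then $\|D_\ell\|_{L^2}^2=t_\ell\sigma_\ell^2$, and
$$
\big\langle\hat\Sigma_a^{(j)}-\Sigma^{(j)},D_\ell\big\rangle=-t_\ell\langle X^{(j)},X^{(\ell)}\rangle\qquad\text{for }a\le n_{\ell-1}.
$$
The right side does not depend on $a$, so $\langle D_j,D_\ell\rangle=0$ for $j<\ell$. Expanding the square of $E=(\hat\Sigma^{(0)}_{n_0}-\Sigma)+\sum_\ell\alpha_\ell D_\ell$ now gives $\|E\|_{L^2}^2=V_{\boldsymbol n}$. The triangle inequality gives $\|E\|_{L^2}\le K/\sqrt{n_0}$.

**Combining the levels** By (2), $\operatorname{Log}\hat\Sigma^{\rm LEMF}_{\boldsymbol n}-\operatorname{Log}\Sigma=E+R$, where
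$$
R=R^{(0)}_{n_0}+\sum_{\ell=1}^L\alpha_\ell\big(R^{(\ell)}_{n_\ell}-R^{(\ell)}_{n_{\ell-1}}\big).
$$
For large $n_0$, Lemma B.1 gives $\|R\|_{L^2}\le4hK/\sqrt{n_0}$. Therefore
$$
|M_{\boldsymbol n}-V_{\boldsymbol n}|\le2\|E\|_{L^2}\|R\|_{L^2}+\|R\|_{L^2}^2\le\frac{(8h+16h^2)K^2}{n_0}\le\frac{24K^2h}{n_0}.\qquad∎
$$

## C. Proof of Proposition 3.1

Suppose that the estimator exists and has finite MSE whenever $n_0\ge m$. The choice $\boldsymbol n=(m,\dots,m)$ gives $\operatorname{Log}\hat\Sigma_m^{(0)}\in L^2$.

For an active level $\ell\ge1$, choose $n_j=m$ for $j<\ell$ and $n_j=2m$ for $j\ge\ell$. Then (2) shows that
$$
\operatorname{Log}\tfrac12(S+S')-\operatorname{Log}S\in L^2,
$$
where $S=\hat\Sigma_m^{(\ell)}$ and $S'$ is the independent copy formed from the next $m$ samples. By Fubini's theorem, the same holds with $S'$ replaced by some fixed positive definite matrix $A$. The eigenvalues of $\frac12(S+A)$ lie between $\lambda_{\min}(A)/2$ and $\operatorname{Tr}(S+A)$, so its logarithm is in $L^2$. Hence $\operatorname{Log}S\in L^2$. ∎

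## D. Proof of Corollary 3.3

Each summand in (1) is a nonnegative multiple of a quadratic in $\alpha_\ell$, whose minimum $-\rho_\ell^2\sigma_0^2$ is attained at $\alpha_\ell^\star$. Substituting these weights and collecting terms gives $V_{\boldsymbol n}=\sigma_0^2\sum_{\ell=0}^Lq_\ell/n_\ell$. As in the classical allocation for stratified sampling, the Cauchy–Schwarz inequality yields
$$
\Big(\sum_\ell\sqrt{c_\ell q_\ell}\Big)^2\le\Big(\sum_\ell c_\ell n_\ell\Big)\Big(\sum_\ell\frac{q_\ell}{n_\ell}\Big)\le\frac{B\,V_{\boldsymbol n}}{\sigma_0^2}.
$$
Equality holds exactly when $n_\ell\propto\sqrt{q_\ell/c_\ell}$ and the whole budget is spent, that is, when $\boldsymbol n=\boldsymbol n^\star$. Comparing the minimum with $\sigma_0^2c_0/B$ gives the last assertion. ∎
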